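# A Short Proof of Disclosure and Security for the Residue-Disclosing LWE Based Encryption of Dynamic Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jang, Lee, Kim, Tanaka, and Shim modified Learning With Errors (LWE) based encryption so that an encrypted controller outputs its residue signal in the clear. They proved that the modified ciphertexts carry the same information as the standard ciphertexts together with the residue. We give a shorter proof of both facts in their setting: a public linear controller over a prime field, with scalar input and residue and a finite relative degree. The proof multiplies one matrix identity by two different factors. It needs no normal form, treats all relative degrees at once, and never reconstructs the masks. We also give a self-contained proof of their performance guarantee for real controllers that are observable from the residue and form a Schur stable loop with a linear plant.

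## I. Introduction

Homomorphic encryption allows a feedback controller to run on a server that cannot read its signals [2], [3]. It also hides the residue signal, which an anomaly detector must compare with a threshold. The methods of [4], [5] therefore involve a party that holds the secret key. The method of [6] avoids the key by applying a statistical test to combinations of ciphertexts found by lattice reduction.

Jang et al. [1] instead modified the LWE based scheme of [7]. Their main result has two parts: the first entry of the encrypted residue is the residue itself [1, Theorem 1], and the modification reveals nothing beyond that residue [1, Theorem 2]. Their proof has four preparatory steps:

1. It derives the Byrnes–Isidori normal form over a finite field (Proposition 1).
2. It characterizes by induction the corrections of the masks that zero the output (Lemma 1).
3. It treats relative degree zero separately (Lemma 2).
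4. It expresses the corrections as a convolution of the mask of the residue (Remark 3).

The multi-input extension [8] also uses the normal form, and refers to [1] for security. We know of no other proof.

In this paper, we replace these four steps by one identity that restates the definition of relative degree. The idea is to regard the first column of the modified ciphertexts as an ordinary input to the public controller. Disclosure says that this input produces the true residue. Security then follows from disclosure, because the input can be read back from the residue by inverting the controller. The part of the initial state that the inversion needs is visible in the standard ciphertext.

The scheme and the theorems are due to [1]. Inverting a linear system from its first nonzero Markov parameter is classical [9], [10], also over finite fields [11]. Our identity is the delay-chain part of the normal form, and its consequence (10) is a controlled invariance relation in the sense of [12]. Our contribution is the shorter argument, in particular the recovery of the first column in place of the masks. No result of these works is assumed in the proofs.

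Section II defines the scheme, and Section III proves the main result. Section IV proves the performance theorem [1, Theorem 3], including the quantization estimate that [1] takes from [13]. Section V gives an example, and Section VI concludes.

*Notation:* The modulus $q$ is prime, and $\mathbb Z_q$ is the field of integers modulo $q$, represented in $[-q/2,q/2)$. Equalities in Sections II, III, and V are over $\mathbb Z_q$. We write $[a;b]$ for vertical stacking, $\lceil\cdot\rfloor$ for entrywise rounding, and $\|\cdot\|$ for the (induced) infinity norm. Matrices may have no rows or no columns, and an empty sum is zero.

## II. Preliminaries and Problem Formulation

### A. LWE based encryption scheme

With a secret key $\mathsf{sk}\in\mathbb Z_q^N$, a plaintext $m\in\mathbb Z_q^h$ is encrypted as $\mathsf{Enc}(m)=[m+b,\ A]$. Here $A\in\mathbb Z_q^{h\times N}$ is random, and the *mask* is $b=A\,\mathsf{sk}+e$, with a random integer error satisfying $\|e\|\le\delta$. Our results hold for every outcome of this sampling.

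Consider a controller with public matrices, scalar input $y_q$, scalar output $u_q$, scalar residue $r_q$, and state in $\mathbb Z_q^n$:

$$
\begin{aligned}
x_q(t+1)&=Fx_q(t)+Gy_q(t),\qquad x_q(0)=x_q^{\mathsf{ini}},\\
u_q(t)&=Px_q(t),\\
r_q(t)&=Hx_q(t)+Jy_q(t).
\end{aligned}\tag{1}
$$

The standard encryptions of its data are

$$
\begin{aligned}
\mathsf{Enc}(x_q^{\mathsf{ini}})&=[c_x,\ A_x], & c_x&=x_q^{\mathsf{ini}}+b_x,\\
\mathsf{Enc}(y_q(t))&=[c_y(t),\ A_y(t)], & c_y(t)&=y_q(t)+b_y(t),
\end{aligned}\tag{2}
$$

with masks $b_x,b_y(t)$ and errors $e_x,e_y(t)$.

### B. Encryption scheme that discloses the residue

Let $h_0=J$ and $h_i=HF^{i-1}G$ for $i\ge1$. The scheme of [1] is defined when some $h_i$ is nonzero in $\mathbb Z_q$, which we assume throughout. The *relative degree* $\nu$ is the least such index. Put

$$g=h_\nu,\qquad T_2=[H;HF;\cdots;HF^{\nu-1}].$$

The matrix $T_2[F^{\nu-1}G,\ldots,FG,G]$ is triangular with $g$ on the diagonal, so $T_2$ has rank $\nu$. Choose $T_1$ such that $[T_1;T_2]$ is invertible, and call the inverse $[V_1,V_2]$. Then

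$$V_1T_1+V_2T_2=I,\qquad T_1V_1=I,\qquad T_2V_1=0.\tag{3}$$

Define

$$\psi=HF^\nu V_1,\qquad F_1=T_1(FV_1-Gg^{-1}\psi),\qquad z(t)=F_1^tT_1b_x.\tag{4}$$

In [1], $T_1G=0$ when $\nu\ge1$, and $T_1=I$ when $\nu=0$. For these choices, $F_1$ equals $T_1FV_1$ and $F-GJ^{-1}H$, respectively, exactly as in [1]. We allow any $T_1$.

The scheme moves the parts $V_2T_2b_x$ and $b_y(t)+g^{-1}\psi z(t)$ of the masks from the first column of (2) into a new last column. That is,

$$
\begin{aligned}
\mathsf{Enc}_{\mathsf{ini}}(x_q^{\mathsf{ini}})&=[p_x,\ A_x,\ c_x-p_x],\\
\mathsf{Enc}_t(y_q(t))&=[p_y(t),\ A_y(t),\ c_y(t)-p_y(t)],
\end{aligned}\tag{5}
$$

where, by (3), the first columns are

$$p_x=x_q^{\mathsf{ini}}+V_1z(0),\qquad p_y(t)=y_q(t)-g^{-1}\psi z(t).\tag{6}$$

Decryption is the linear map $\mathsf{Dec}'(\mathbf c)=\mathbf c\,[1;-\mathsf{sk};1]$. It sends the ciphertexts (5) to $x_q^{\mathsf{ini}}+e_x$ and $y_q(t)+e_y(t)$.

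### C. Problem formulation

The encrypted controller runs (1) on each column of (5), producing matrices $\mathbf x(t)$, $\mathbf u(t)$, and $\mathbf r(t)$. The first column $\xi(t)$ of $\mathbf x(t)$ and the first entry $\mathbf r_1(t)$ of $\mathbf r(t)$ thus satisfy

$$\xi(t+1)=F\xi(t)+Gp_y(t),\qquad \xi(0)=p_x,\qquad \mathbf r_1(t)=H\xi(t)+Jp_y(t).\tag{7}$$

Security is expressed through the views of two adversaries:

$$
\begin{aligned}
\mathsf{View}_1&=\big(\mathsf{Enc}_{\mathsf{ini}}(x_q^{\mathsf{ini}}),\ \{\mathsf{Enc}_t(y_q(t))\}_{t\ge0}\big),\\
\mathsf{View}_2&=\big(\mathsf{Enc}(x_q^{\mathsf{ini}}),\ \{\mathsf{Enc}(y_q(t))\}_{t\ge0},\ \{r_q(t)\}_{t\ge0}\big).
\end{aligned}\tag{8}
$$

**Problem 1.** Show that $\mathbf r_1(t)=r_q(t)$ for all $t\ge0$, and that each view can be computed from the other without the secret key.

## III. Proposed Proof

### A. Shift identity

**Lemma 1.** For every relative degree $\nu\ge0$, the following $(\nu+1)\times(n+1)$ matrices are equal:

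$$
\begin{bmatrix}H&J\\ T_2F&T_2G\end{bmatrix}
=
\begin{bmatrix}T_2&0\\ HF^\nu&g\end{bmatrix}.\tag{9}
$$

*Proof.* On both sides, the first $n$ columns form $[H;HF;\cdots;HF^\nu]$. The last column on the left is $[h_0;\cdots;h_\nu]=[0;\cdots;0;g]$. ∎

### B. Disclosure and security

**Theorem 1.** For all $x_q^{\mathsf{ini}}$, $y_q(\cdot)$, and masks, $\mathbf r_1(t)=r_q(t)$ for every $t\ge0$.

*Proof.* Multiply (9) on the right by $[V_1;-g^{-1}\psi]$. The right side becomes $[T_2V_1;\ \psi-\psi]=0$, so the left side vanishes too. Its lower block says that $T_2$ annihilates $FV_1-Gg^{-1}\psi$. By (3), this matrix is therefore unchanged by $V_1T_1$, so it equals $V_1F_1$. Together with the upper block, this gives

$$FV_1-Gg^{-1}\psi=V_1F_1,\qquad HV_1-Jg^{-1}\psi=0.\tag{10}$$

Thus the input $-g^{-1}\psi z(t)$ takes the state $V_1z(t)$ to $V_1z(t+1)$ and produces zero residue. By (6), (7), and superposition, $\xi(t)=x_q(t)+V_1z(t)$ and $\mathbf r_1(t)=r_q(t)$. ∎

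**Theorem 2.** There are deterministic algorithms $\mathcal F_1$ and $\mathcal F_2$, using only public parameters, such that

$$\mathcal F_1(\mathsf{View}_1)=\mathsf{View}_2,\qquad \mathcal F_2(\mathsf{View}_2)=\mathsf{View}_1$$

for all $x_q^{\mathsf{ini}}$, $y_q(\cdot)$, and masks.

*Proof.* The algorithm $\mathcal F_1$ obtains (2) by adding the last column of (5) to the first and dropping the last. It obtains $r_q$ by running (7).

By (5), $\mathcal F_2$ only has to find $p_x$ and $p_y(\cdot)$. Multiply (9) on the right by $[\xi(t);p_y(t)]$. By (7) and Theorem 1,

$$
\begin{bmatrix}r_q(t)\\ T_2\xi(t+1)\end{bmatrix}
=
\begin{bmatrix}T_2\xi(t)\\ HF^\nu\xi(t)+gp_y(t)\end{bmatrix}.\tag{11}
$$

This is a shift register of length $\nu$ with content $T_2\xi(t)$ and output $r_q(t)$. Hence

$$T_2p_x=[r_q(0);\cdots;r_q(\nu-1)],\qquad HF^\nu\xi(t)+gp_y(t)=r_q(t+\nu).$$

Also, $T_1p_x=T_1x_q^{\mathsf{ini}}+T_1b_x=T_1c_x$ by (3), (4), and (6). Therefore

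$$
\begin{aligned}
p_x=\xi(0)&=V_1T_1c_x+V_2[r_q(0);\cdots;r_q(\nu-1)],\\
p_y(t)&=g^{-1}\big(r_q(t+\nu)-HF^\nu\xi(t)\big),\\
\xi(t+1)&=F\xi(t)+Gp_y(t).
\end{aligned}\tag{12}
$$

This recursion computes $p_x$ and $p_y(\cdot)$ from $c_x$ and $r_q(\cdot)$, both of which belong to $\mathsf{View}_2$. ∎

Problem 1 is now solved. The following remarks are not needed for the proof.

**Remark 1.** The equivalence also holds on finite horizons. By (11) and (12), the modified ciphertexts up to time $t$ determine, and are determined by, the standard ciphertexts up to time $t$ together with $r_q(0),\ldots,r_q(t+\nu)$.

**Remark 2.** Theorem 2 does not say that the residue is harmless. Equation (11) also holds for $(x_q,y_q)$ in place of $(\xi,p_y)$. Running (12) with $T_1x_q^{\mathsf{ini}}$ in place of $T_1c_x$ therefore returns the plaintexts. Thus, given the residue, only the $n-\nu$ field elements in $T_1x_q^{\mathsf{ini}}$ can remain hidden.

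**Remark 3.** The argument also covers a vector input with one scalar residue, which is the building block of [8]. Then $g$ is a nonzero row. Choose $g^\dagger$ with $gg^\dagger=1$, and put $\Pi=I-g^\dagger g$. That scheme keeps $p_x$ and uses $p_y=y_q+\eta$, where

$$\eta(t)=\Pi b_y(t)-g^\dagger\psi z(t),\qquad z(t+1)=T_1\big(FV_1z(t)+G\eta(t)\big),\qquad z(0)=T_1b_x.$$

Since $g\eta=-\psi z$, the right side of (9) annihilates $[V_1z;\eta]$, and disclosure follows as before. Since $\Pi p_y=\Pi c_y$, security follows on replacing the second line of (12) by

$$p_y(t)=\Pi c_y(t)+g^\dagger\big(r_q(t+\nu)-HF^\nu\xi(t)\big).$$

## IV. Application to Dynamic Controllers Over $\mathbb R$

We now prove the performance theorem of [1]. As there, we compare the encrypted loop with a quantized loop. Relation (10) is all that we need from Section III. In this section, $\equiv$ denotes congruence modulo $q$.

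Consider a real plant and controller with scalar $u$, $y$, and $r$:

$$
\begin{aligned}
x_p(t+1)&=A_px_p(t)+B_pu(t), & y(t)&=C_px_p(t),\\
x(t+1)&=Ax(t)+By(t), & u(t)&=Cx(t),\qquad r(t)=Dx(t)+Ey(t).
\end{aligned}\tag{13}
$$

Fix the initial states, with $x(0)=x^{\mathsf{ini}}\in\mathbb R^n$, and mark the signals of this loop by $\mathsf{nom}$.

**Assumption 1.** The loop (13) is Schur stable, and $(A,D)$ is observable.

Given $\epsilon>0$, an implementation of the controller should achieve

$$|u(t)-u^{\mathsf{nom}}(t)|\le\epsilon,\qquad |r(t)-r^{\mathsf{nom}}(t)|\le\epsilon\qquad\text{for all }t\ge0.\tag{14}$$

### A. Conversion to system over $\mathbb Z$

We use the conversion of [1], [13]. By pole placement and the observable canonical form, there are $Q$ and an invertible $T$ such that $F=T(A-QD)T^{-1}$ has ones on the subdiagonal and zeros elsewhere. In particular, $\|F\|\le1$ and $F^n=0$. In the coordinate $\chi=Tx$, the controller is

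$$\chi(t+1)=F\chi(t)+G_0y(t)+R_0r(t),\qquad u=P_0\chi,\qquad r=H_0\chi+Ey,\tag{15}$$

with $G_0=T(B-QE)$, $R_0=TQ$, $P_0=CT^{-1}$, and $H_0=DT^{-1}$.

Take $1/\mathsf s_1\in\mathbb N$ and $\mathsf s_2>0$. Obtain $G,R,P,H$ by dividing $G_0,R_0,P_0,H_0$ by $\mathsf s_1$ and rounding. Put $J=\lceil E/\mathsf s_1^2\rfloor$ and $\mathsf Q(a)=\lceil\mathsf s_1^2a\rfloor$. The *integer controller* is

$$
\begin{aligned}
\bar x(t+1)&=F\bar x(t)+G\bar y(t)+R\,\mathsf Q(\bar r(t)),\\
\bar u(t)&=P\bar x(t),\qquad \bar r(t)=H\bar x(t)+J\bar y(t),
\end{aligned}\tag{16}
$$

with $\bar x(0)=\lceil Tx^{\mathsf{ini}}/(\mathsf s_1\mathsf s_2)\rfloor$ and $\bar y=\lceil y/\mathsf s_2\rfloor$. Its real outputs are $u=\mathsf s_2\mathsf Q(\bar u)$ and $r=\mathsf s_2\mathsf Q(\bar r)$.

**Lemma 2.** Under Assumption 1, for each $\epsilon>0$ there are continuous functions $\beta(\mathsf s_1,\mathsf s_2)$ and $\gamma(\mathsf s_1,\mathsf s_2)$, vanishing at the origin and positive for $\mathsf s_1,\mathsf s_2>0$, with the following property. If $\beta\le\epsilon$, then the plant in closed loop with (16) satisfies (14) and

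$$|\bar u(t)|,\ |\bar r(t)|\le\frac1{2\gamma}\qquad\text{for all }t\ge0.\tag{17}$$

*Proof.* Write the nominal loop, with state $\zeta^{\mathsf{nom}}=[x_p^{\mathsf{nom}};Tx^{\mathsf{nom}}]$, as

$$\zeta^{\mathsf{nom}}(t+1)=\mathcal A\zeta^{\mathsf{nom}}(t),\qquad [u^{\mathsf{nom}};r^{\mathsf{nom}}]=\mathcal C\zeta^{\mathsf{nom}}.$$

By stability, $\kappa=\sum_{k\ge0}\|\mathcal A^k\|$ and $\rho=\sup_t\|\zeta^{\mathsf{nom}}(t)\|$ are finite.

Suppose $s=\mathsf s_1+\mathsf s_2\le1$. The scaled state $\chi=\mathsf s_1\mathsf s_2\bar x$ obeys (15) with two changes. First, the coefficients become $\mathsf s_1G,\mathsf s_1R,\mathsf s_1P,\mathsf s_1H,\mathsf s_1^2J$, each entry within $\mathsf s_1/2$ of its nominal value. Second, $y$, $u$, and $r$ each receive a rounding error of at most $\mathsf s_2/2$. Hence $\zeta=[x_p;\chi]$ satisfies

$$\|\zeta(t+1)-\mathcal A\zeta(t)\|,\ \ \|[u(t);r(t)]-\mathcal C\zeta(t)\|\ \le\ \lambda_0s\,(1+\|\zeta(t)\|)$$

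for a constant $\lambda_0\ge1$ independent of $\mathsf s_1,\mathsf s_2,t$. Also, $\Delta=\zeta-\zeta^{\mathsf{nom}}$ has $\|\Delta(0)\|\le s$.

Put $\lambda_1=\lambda_0(\rho+2)$. If $\|\Delta(\tau)\|\le1$ for all $\tau<t$, then variation of constants gives

$$\|\Delta(t)\|\le\|\mathcal A^t\|s+\sum_{k<t}\|\mathcal A^k\|\lambda_1s\le\kappa\lambda_1s.$$

When $\kappa\lambda_1s\le1$, this bound holds for all $t$ by induction. The errors in (14) are then at most $\lambda_2s$, where $\lambda_2=(1+\|\mathcal C\|)\kappa\lambda_1$. Define

$$\beta=\max\{1,\epsilon\}\,\lambda_2(\mathsf s_1+\mathsf s_2),\qquad \gamma=\frac{\mathsf s_1^2\mathsf s_2}{2(\|\mathcal C\|\rho+2)}.$$

The condition $\beta\le\epsilon$ means $\lambda_2s\le\min\{1,\epsilon\}$. It implies $s\le1$ and $\kappa\lambda_1s\le1$, and hence (14). Finally, $\mathsf s_1^2\mathsf s_2|\bar u|\le|u|+\mathsf s_2/2\le\|\mathcal C\|\rho+2$, and likewise for $\bar r$. This is (17). ∎

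### B. Encrypted controller and performance analysis

Take $1/\mathsf L\in\mathbb N$. Form the scheme (5) from $(F,G,H,J)$ modulo the prime $q$, assuming as before that the relative degree is finite. The encrypted controller of [1] feeds back the disclosed residue:

$$
\begin{aligned}
\mathbf x(t+1)&\equiv F\mathbf x(t)+G\mathbf y(t)+R\,\big[\mathsf Q(\mathsf L\mathbf r_1(t))/\mathsf L,\ 0,\ldots,0\big],\\
\mathbf u(t)&\equiv P\mathbf x(t),\qquad \mathbf r(t)\equiv H\mathbf x(t)+J\mathbf y(t).
\end{aligned}\tag{18}
$$

Here $\mathbf x(0)=\mathsf{Enc}_{\mathsf{ini}}(\bar x(0)/\mathsf L)$ and $\mathbf y(t)=\mathsf{Enc}_t(\lceil y(t)/\mathsf s_2\rfloor/\mathsf L)$. The real outputs are

$$u(t)=\mathsf s_2\mathsf Q\big(\lceil\mathsf L\,\mathsf{Dec}'(\mathbf u(t))\rfloor\big),\qquad r(t)=\mathsf s_2\mathsf Q(\mathsf L\mathbf r_1(t)).$$

In these formulas, $\mathbf r_1$ and $\mathsf{Dec}'(\mathbf u)$ are the representatives in $[-q/2,q/2)$.

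**Theorem 3.** In this setting, let Assumption 1 hold, let $\epsilon>0$, and take $\beta,\gamma$ from Lemma 2. Put $\mathsf M=\|P\|(1+n\|G\|)\delta$. If

$$\beta\le\epsilon,\qquad \mathsf L\mathsf M<\frac12,\qquad q>\frac1{\mathsf L\gamma}+2\mathsf M,$$

then the plant in closed loop with (18) satisfies (14).

*Proof.* Define integer vectors by $e(0)=e_x$ and $e(t+1)=Fe(t)+Ge_y(t)$. Since $\|F\|\le1$ and $F^n=0$, we have $|Pe(t)|\le\mathsf M$.

Run the loops with (16) and (18) side by side, and let $\xi(t)$ be the first column of $\mathbf x(t)$. We show by induction that their plant states agree and that

$$\xi(t)\equiv\bar x(t)/\mathsf L+V_1z(t),\qquad \mathsf{Dec}'(\mathbf x(t))\equiv\bar x(t)/\mathsf L+e(t).\tag{19}$$

This holds at $t=0$ by (5) and (6). If it holds at time $t$, both loops have the same quantized input $\bar y(t)$. The second relation in (10) and the linearity of $\mathsf{Dec}'$ give

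$$\mathbf r_1(t)\equiv\bar r(t)/\mathsf L,\qquad \mathsf{Dec}'(\mathbf u(t))\equiv\bar u(t)/\mathsf L+Pe(t).$$

By (17), both right sides have absolute value at most $1/(2\mathsf L\gamma)+\mathsf M<q/2$. So both congruences are equalities. Since $\mathsf L\mathsf M<1/2$, the rounding in $u(t)$ removes $Pe(t)$. The two loops thus produce the same $u(t)$ and $r(t)$, and their next plant states agree.

The row fed back in (18) has first entry and decryption both congruent to $\mathsf Q(\bar r(t))/\mathsf L$. Hence (16), (18), and the first relation in (10) give (19) at time $t+1$. The outputs therefore agree at all times, and Lemma 2 gives (14). ∎

**Remark 4.** The further condition $q>1/\gamma$ in [1] follows from those above. The induction uses only (17) and the validity of (16) modulo $q$. It therefore applies equally to the modular version of (16) used in [1], with any $\beta,\gamma$ for which that controller satisfies (14) and (17).

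## V. Numerical Example

This example illustrates (12) and can be checked by hand. Let $q=7$ and

$$F=\begin{bmatrix}0&1\\2&3\end{bmatrix},\qquad G=[0;1],\qquad H=[1,1],\qquad J=0.$$

Then $\nu=g=1$. With $T_1=[1,0]$, we get $V_1=[1;-1]$, $V_2=[0;1]$, $\psi=-2$, and $F_1=-1$. Take $x_q^{\mathsf{ini}}=[1;2]$, $b_x=[3;1]$, and inputs $1,0,2$.

| $t$ | $y_q(t)$ | $x_q(t)$ | $z(t)$ | $p_y(t)$ | $\xi(t)$ | $r_q(t)=\mathbf r_1(t)$ |
|---|---|---|---|---|---|---|
| 0 | $1$ | $[1;2]$ | $3$ | $0$ | $[-3;-1]$ | $3$ |
| 1 | $0$ | $[2;2]$ | $-3$ | $1$ | $[-1;-2]$ | $-3$ |
| 2 | $2$ | $[2;3]$ | $3$ | $1$ | $[-2;0]$ | $-2$ |
| 3 | | $[3;1]$ | $-3$ | | $[0;-3]$ | $-3$ |

The algorithm $\mathcal F_2$ uses only $T_1c_x=-3$ and the last column. From (12), it finds $p_x=-3V_1+3V_2=[-3;-1]$ and then $p_y=0,1,1$, in agreement with the table.

## VI. Conclusion

We have derived the disclosure and security theorems of [1] from the single identity (9). One multiplication shows that the mask left in the first column produces no residue. A second recovers that column from the residue and the standard ciphertext of the initial state. Under Schur stability and observability, the performance guarantee follows from a perturbation estimate and one induction.
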